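# OctaveSat: Optimal Acceleration of Self-Compensated Gossip for Decentralized Federated Learning over Lossy Satellite Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized federated learning on a satellite constellation can avoid retransmissions through self-compensation, in which a receiver replaces each lost packet by the matching part of its own model. This rule is often treated as reliable gossip with the expected mixing matrix. We determine its true cost. Consider $M$ orbital planes of $K$ satellites whose inter-plane packets arrive with probability $p$. Among linear algorithms with common, loss-independent coefficients, arbitrary memory and arbitrary schedules, the number of inter-plane rounds needed to reduce disagreement by a fixed factor is

$$\Theta\Big(M+\frac{1-p}{pK}\,M\log^2M\Big).$$

The gossip step of DFedSat needs $\Omega(M^2/p)$ rounds. The upper bound is attained by OctaveSat, which keeps one momentum vector per octave of frequency and no per-link state. On any connected graph with equal link weights and condition number $\chi$, it needs $O(\sqrt\chi\,(1+\frac{1-p}{p}\log^2 2\chi))$ rounds, which is minimax optimal. The logarithms vanish when the spectral dimension exceeds one. The lower bound combines Carleman's resolvent inequality with potential theory. We also determine the cost of approaching the true average and derive an accelerated rate for non-convex learning.

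## I. Introduction

Low Earth Orbit (LEO) satellites can train a shared model by exchanging parameters over inter-satellite links (ISLs). Links within a plane are stable, but links between planes lose packets. DFedSat, proposed by Yang, Zhang and Liu [1], averages exactly within each plane, gossips between planes, and fills lost packets with the receiver's own parameters. This *self-compensation* rule is the biased compensation method of Fagnani and Zampieri [2], and it was used for learning in [3]. It needs no acknowledgements, sequence numbers or neighbor buffers.

The analysis in [1] replaces the random mixing matrix by its expectation. However, the two directions of a link fail independently, so the realized matrix does not preserve the average. For plain gossip the resulting drift is small [2], [4]. Plain gossip is also slow: it takes order $\chi$ rounds, where $\chi$ is the condition number of the network, whereas Chebyshev acceleration takes order $\sqrt\chi$ on reliable links [5]. Whether self-compensation really makes lossy links as good as reliable ones therefore depends on whether it can be accelerated.

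Existing results do not settle this question. Accelerated randomized gossip [6], [7] uses symmetric exchanges that conserve the sum. Adversarially changing networks admit no acceleration in the worst case [8]. Running sums [9] and tree codes [10] handle asymmetric losses, but they restore the per-link state that self-compensation avoids.

Our main contributions are as follows.

- **Acceleration on every graph.** OctaveSat accelerates self-compensated gossip at a rate given by an explicit sum over the octaves of the spectrum (Theorem 1 and Corollary 1).
- **A matching lower bound.** On a ring of planes, the squared logarithm is necessary for every linear gossip algorithm, including time-varying ones with unlimited memory (Theorem 2). Losses leave the order of the consensus time unchanged exactly when $pK=\Omega((1-p)\log^2M)$.
- **The cost of the true average.** Relative squared error $\varepsilon$ with respect to the average costs a further $\Theta((1-p)M/(pK\varepsilon))$ rounds.
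- **Learning.** We obtain a non-convex rate with linear speedup and an accelerated network term (Theorem 3).

Several ingredients come from earlier work. Mixing momenta with different decay factors is the aggregated momentum of Lucas et al. [11]. The closest acceleration result is due to Yarotsky [12], who uses long-memory filters to accelerate stochastic gradient descent under power-law spectra. Mean-square loop-gain analysis of consensus appears in [13], and Lemma 2 is Carleman's inequality [14]. To our knowledge, the allocation of damping across octaves, the bounds for lossy networks and the lower bound are new.

Section II gives the model, Section III the algorithm, and Section IV the results. Section V concludes, and the proofs are in the appendices.

*Notations:* $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. The Euclidean or operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants that may change between lines.

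## II. System Model

### A. Self-Compensated Gossip

Consider a connected network of $n$ nodes with symmetric weights $q_{vw}$ and symmetric success probabilities $p_{vw}>0$ on its links. Squared errors add over model coordinates, so we treat one coordinate. If the nodes transmit $u\in\mathbb R^n$ in round $t$, self-compensation returns

$$(Q_tu)_v=u_v+\sum_w q_{vw}m^t_{vw}(u_w-u_v).$$

The variables $m^t_{vw}\sim\mathrm{Bernoulli}(p_{vw})$ are independent over rounds and ordered pairs.

Fix $\Lambda\ge\|I-\mathbb EQ_t\|$, with equality unless stated otherwise, and let $L=(I-\mathbb EQ_t)/\Lambda$. The kernel of $L$ is spanned by $\mathbf 1$, and its other eigenvalues lie in $[1/\chi,1]$. The *response* to a transmitted vector $u_t$ is $y_t=(u_t-Q_tu_t)/\Lambda$. Conditionally on the past,

$$y_t=Lu_t+\xi_t,\qquad \mathbb E\|\xi_t\|^2\le\kappa\,u_t^\top Lu_t, \tag{1}$$

where $\xi_t$ has independent centered entries. Summing the Bernoulli variances shows that one may take $\kappa=2\max_{v,w}q_{vw}(1-p_{vw})/\Lambda$.

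### B. LEO Constellation

The constellation has $M\ge3$ planes of $K$ satellites. Satellite $(m,k)$ is linked to $(m\pm1,k)$, cyclically in $m$, with weight $q=1/3$ and success probability $p$. Communication inside a plane is reliable, and we count only inter-plane rounds.

Take $\Lambda=4qp$, and let bars denote averages within planes. Then $\bar y_t=L\bar u_t+\bar\xi_t$, where $L$ is now one quarter of the Laplacian of the $M$-cycle. Its eigenvalues are

$$\lambda_j=\sin^2(\pi j/M),\qquad -M/2<j\le M/2.$$

Given the past, the entries of $\bar\xi_t$ are independent and centered. Entry $m$ has variance

$$\frac{1-p}{16pK^2}\sum_{k}\sum_\pm(u_{t,(m,k)}-u_{t,(m\pm1,k)})^2 .$$

By Jensen's inequality,

$$\mathbb E\|\bar\xi_t\|^2\ge\kappa\,\bar u_t^\top L\bar u_t,\qquad \kappa=\frac{1-p}{2pK}. \tag{2}$$

Equality holds when $u_t$ is constant on each plane. Applying orbit reduce, that is, exact averaging within planes, to the input and to every response therefore gives an instance of (1) with $n=M$.

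### C. Linear Gossip Algorithms

**Definition 1.** A *linear gossip algorithm* with $T$ rounds and input $x$ transmits and outputs

$$u_t=a_tx-\sum_{s<t}A_{ts}y_s\quad(1\le t\le T),\qquad \hat x=x-\sum_{s\le T}d_sy_s. \tag{3}$$

The real coefficients may depend on the network, the success probabilities and $T$. They may not depend on the input or the realized losses.

On the constellation, each coefficient may also be a $K\times K$ matrix, applied in every plane, whose row and column sums all equal one scalar. In the output, $x$ may be multiplied by such a matrix with sums one. This permits free orbit reduce and free intra-plane gossip.

The class is the gossip analogue of oblivious first-order methods [15]. It contains the consensus step of DFedSat, heavy-ball and Nesterov gossip, Chebyshev iteration, and all their restarted or nested versions. It is closed under composition.

Let $T_{\rm con}(\varepsilon)$ and $T_{\rm avg}(\varepsilon)$ be the least $T$ for which some such algorithm guarantees, for every $x$,

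$$\mathbb E\|\Pi\hat x\|^2\le\varepsilon\|\Pi x\|^2\qquad\text{and}\qquad \mathbb E\|\hat x-Jx\|^2\le\varepsilon\|\Pi x\|^2,$$

respectively.

## III. OctaveSat

### A. The Design of OctaveSat

Momentum makes each eigenmode oscillate at a frequency proportional to $\sqrt\lambda$. Packet losses convert the energy of these oscillations into fresh noise, which excites the modes again. Each frequency must be damped enough to break this loop, without overdamping the slow modes. OctaveSat assigns a separate momentum to each octave.

Let $N=\lfloor\log_4\chi\rfloor+1$. For $1\le j\le N$, let $E_j$ be the spectral projector of $L$ on $(4^{-j},4^{1-j}]$. Choose positive numbers $\nu_j\ge\max_v(E_j)_{vv}$, and define

$$S=\sum_{j=1}^N\sqrt{2^j\nu_j},\qquad \tau_*=\sqrt\chi\,(1+\kappa S^2). \tag{4}$$

Given a time scale $\tau\ge4608\,\tau_*$, set

$$h=2^{-N}\tau,\qquad \alpha=h^{-2},\qquad \delta=\frac1{2\tau^2}.$$

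The damping rates and weights are $\gamma_0=0$, $b_0=1/2$, and

$$\gamma_j=\frac{2^{-j}}{4h},\qquad b_j=\frac{\sqrt{2^j\nu_j}}{4S}+\frac14\mathbf 1\{j=N\}\qquad(1\le j\le N).$$

The weights sum to one.

### B. Workflow

**Algorithm 1 (OctaveSat).**

1. Set $u_1=x$ and $\mu^j_1=x$ for $0\le j\le N$.
2. For $t=1,\dots,T-1$, transmit $u_t$, form the response $y_t$, and update
$$\mu^j_{t+1}=(1-\gamma_j)\mu^j_t+\delta u_t-\alpha y_t,\qquad u_{t+1}=u_t+\sum_{j=0}^Nb_j\mu^j_{t+1}.$$
3. Output $\hat x=Z_T^{-1}\sum_{t=1}^Tu_t$.

Here $Z_T=\sum_{t=1}^Tg_t(0)$, and $g_t(\lambda)$ is the value of $u_t$ in the scalar recursion with $x=1$ and $y_t=\lambda u_t$. The term $\delta u_t$ makes the consensus mode grow while all other modes remain stable. The division by $Z_T$ turns this growth into contraction of the disagreement.

**Remark 1.** A node transmits one vector per round and stores $O(\log2\chi)$ vectors, whatever its degree. Given the normalization $\Lambda$, tuning needs only upper bounds on $\chi$, $\kappa$ and the $\nu_j$. We have not optimized the constants.

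## IV. Convergence Analysis

### A. Achievable Rate

**Theorem 1.** Under (1), for every $T\ge\tau$, OctaveSat satisfies $\mathbb EJ\hat x=Jx$ and

$$\mathbb E\|\Pi\hat x\|^2\le Ce^{-T/(2\tau)}\|\Pi x\|^2,\qquad \mathbb E\|J(\hat x-x)\|^2\le\frac1n\,x^\top Dx .$$

The matrix $D$ is positive semidefinite, with $D\mathbf 1=0$, $\max_vD_{vv}\le1$ and $\|D\|\le C\kappa\chi/\tau$. Consequently, for $0<\varepsilon\le1/2$,

$$T_{\rm con}(\varepsilon)\le C\tau_*\log\frac1\varepsilon,\qquad T_{\rm avg}(\varepsilon)\le C\Big(\tau_*\log\frac1\varepsilon+\frac{\kappa\chi}{n\varepsilon}\Big).$$

**Corollary 1.** The $\nu_j$ can be chosen so that the following hold.

(i) On every connected graph with equal link weights and success probabilities at least $p$,
$$\tau_*\le\sqrt\chi\,\Big(1+12\,\frac{1-p}{p}N^2\Big).$$

(ii) On the constellation with orbit reduce, $\tau_*\le C(M+\kappa M\log^2M)$.

(iii) If $\max_v(E_j)_{vv}=O(2^{-(1+a)j})$ for a fixed $a>0$, then $\tau_*=O((1+\kappa)\sqrt\chi)$. In particular, for fixed $p$, the $M\times M$ torus has $\tau_*=O(M)$ with one-hop exchanges alone.

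*Proof.* See Appendix C. $\square$

### B. Lower Bound

**Theorem 2.** On the constellation, for all $M\ge3$, $K\ge1$, $0<p\le1$ and $0<\varepsilon\le1/100$,

$$T_{\rm con}(\varepsilon)\ge c\,(M+\kappa M\log^2M),\qquad T_{\rm avg}(\varepsilon)\ge c\,\Big(M+\kappa M\log^2M+\frac{\kappa M}{\varepsilon}\Big),$$

where $\kappa=(1-p)/(2pK)$.

*Proof.* See Appendix D. $\square$

**Corollary 2.** Uniformly in $M$, $K$ and $p$,

$$T_{\rm con}(1/100)=\Theta\Big(M+\frac{1-p}{pK}M\log^2M\Big).$$

The case $K=1$ is a cycle with $\chi=\Theta(M^2)$. Thus Corollary 1(i) is optimal in the worst case over graphs.

**Remark 2.** The gossip step of DFedSat multiplies the mean of the slowest mode by $1-\frac{4p}3\sin^2(\pi/M)$, so it needs $\Omega(M^2/p)$ rounds.

Heavy-ball gossip with constant step $\alpha$ and momentum $\beta\in[0,1)$ does not remove the quadratic dependence. With $\omega^2=\alpha\lambda$, the impulse response of a stable mode has squared norm

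$$\frac{1+\beta}{(1-\beta)\omega^2(2+2\beta-\omega^2)}\ge\frac1{2(1-\beta)\omega^2}.$$

On the ring of planes, the energy balance (8) is an equality in the limit $T\to\infty$. Finite total energy therefore requires $\kappa\alpha<3(1-\beta)$. The characteristic roots satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=\omega^2$, which forces $\max|z_i|\ge1-2\omega^2/(1-\beta)$. The slowest mode then has time constant $\Omega(\kappa M^2)$.

**Remark 3.** Theorem 2 describes the price of using self-compensation as a drop-in replacement for a mixing matrix. It does not cover protocols that record which packets arrived, or that give different planes different roles.

### C. Non-Convex Learning

The nodes minimize $f=\frac1n\sum_vf_v$ from a common point $w^0$, with $f(w^0)-\inf f\le\Delta$.

**Assumption 1.** Each $f_v$ has an $\ell$-Lipschitz gradient.

**Assumption 2.** Stochastic gradients are unbiased, independently sampled, and have variance at most $\sigma^2$.

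**Assumption 3.** For every $w$, $\frac1n\sum_v\|\nabla f_v(w)-\nabla f(w)\|^2\le\zeta^2$.

In each training iteration, every node takes one gradient step with a minibatch of size $T$. The nodes then run OctaveSat with horizon $T$.

**Theorem 3.** Let (1) and Assumptions 1–3 hold. Let $\epsilon^2\le\ell\Delta$ and $\iota=\log(2+(\sigma^2+\zeta^2)/\epsilon^2)$. With suitable parameters, the mean models satisfy $\frac1R\sum_{r<R}\mathbb E\|\nabla f(\bar w^r)\|^2\le\epsilon^2$ after $R$ iterations. The total numbers of gossip rounds and of samples per node are each at most

$$C\ell\Delta\left(\frac{\sigma^2}{n\epsilon^4}+\frac{\iota\,\kappa\chi\zeta^2}{n\epsilon^4}+\frac{\iota\,\tau_*}{\epsilon^2}\right).$$

*Proof.* See Appendix E. $\square$

**Remark 4.** Up to logarithms, the first and last terms have the form of the optimal lossless rate [16], with $\tau_*$ in place of $\sqrt\chi$. The middle term comes from the drift of the average. On the constellation, each plane acts as one node with gradient variance $\sigma^2/K$, and $\kappa\chi/n=\Theta((1-p)M/(pK))$. For $K\asymp M$ and fixed $p$, this coefficient is bounded and $\tau_*=O(M)$.

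## V. Conclusion

Self-compensated gossip can be accelerated without acknowledgements or per-link state. For a fixed success probability, its cost relative to the lossless rate $\sqrt\chi$ is constant above spectral dimension one. The cost is at most a squared logarithm on every equally weighted graph, and this factor is necessary on rings. Whether a polylogarithmic overhead suffices for arbitrary unequal weights remains open.

## Appendix A: Technical Preliminaries

**Lemma 1.** Suppose that $\omega^2=\alpha\lambda-\delta\in(0,1/4]$. For every $j\ge1$ with $\gamma_j\le\omega/2$,

$$\sum_{t\ge1}g_t(\lambda)^2\le\frac{36}{b_j\gamma_j\omega^2}.$$

**Lemma 2** (Carleman [14]). Every strictly lower triangular complex matrix $X$ satisfies

$$\|(I+X)^{-1}\|\le\exp\big((1+\|X\|_F^2)/2\big).$$

Let $\mathcal D_r=\{\theta\in\mathbb C:|\theta|\le r,\ \operatorname{Im}\theta\ge0\}$. We use two standard facts [17]. The logarithm of the modulus of a nonzero entire function is subharmonic. A subharmonic function is at most the Poisson integral of its boundary values, and a superharmonic function is at least that integral.

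**Lemma 3.** (i) Let $U$ be subharmonic near $\mathcal D_1$, with $U\le0$ on $[-1,1]$ and $U\le B$ on $\mathcal D_1$, where $B\ge0$. Then $U(\theta)\le CB\operatorname{Im}\theta$ on $\mathcal D_{1/2}$.

(ii) Let $V$ be superharmonic near $\mathcal D_r$ and nonnegative on $\mathcal D_r$. For $0<\eta\le r/16$ and $\theta\in\mathcal D_{r/8}$,

$$V(\theta)\ge c\,\frac{\operatorname{Im}\theta}{r^2}\int_{r/8}^{r/4}V(t+i\eta)\,dt .$$

## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $\beta_k=1-\gamma_k$ and

$$\Phi_k(z)=\frac{(z-1)(z-\beta_k)}z,\qquad \frac1{\Phi(z)}=\sum_{k=0}^N\frac{b_k}{\Phi_k(z)}.$$

Transforming the scalar recursion gives

$$G(z):=\sum_{t\ge1}g_tz^{-t}=\frac1{\Phi(z)+\omega^2}.$$

We first show that $G$ has no pole in $|z|\ge1$. We have $\operatorname{Im}\Phi_k=(1-\beta_k/|z|^2)\operatorname{Im}z$. For non-real $z$, these numbers never have opposite signs, and they are nonzero for $k\ge1$. Hence $1/\Phi$ is non-real. For $z>1$ we have $\Phi>0$. For $z\le-1$ we have $|1/\Phi|\le1/2$. Finally, $\Phi(1)=0$. In no case is $\Phi=-\omega^2$, so Parseval's identity applies.

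Let $z=e^{i\varphi}$ and $s=1-\cos\varphi$. Then

$$\Phi_k=-(1+\beta_k)s+i\gamma_k\sin\varphi .$$

Every $1/\Phi_k$ has nonpositive real part and modulus at most $1/s$. Also $b_0/\Phi_0=-1/(4s)$. Therefore $s\le|\Phi|\le4s$.

Let $\mathcal R=\{\varphi:\omega^2/8\le s\le2\omega^2\}$. Outside $\mathcal R$ we have $|G|\le3/(s+\omega^2)$, so

$$\frac1{2\pi}\int_{\mathcal R^c}|G|^2\le\frac9{\omega^2}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\varphi}{s+\omega^2}=\frac9{\omega^3\sqrt{2+\omega^2}}\le\frac4{b_j\gamma_j\omega^2}. \tag{5}$$

On the whole circle, apart from $\varphi=0$,

$$\sin\varphi\,\operatorname{Im}\Phi=|\Phi|^2\sin^2\varphi\sum_k\frac{b_k\gamma_k}{|\Phi_k|^2}\ge0 .$$

On $\mathcal R$ we have $|\Phi_j|^2=2s(\gamma_j^2+2\beta_js)\le8s^2$ and $\sin^2\varphi\ge s\ge\omega^2/8$. The last expression is therefore at least $b_j\gamma_j\omega^2/64$ on $\mathcal R$.

Since $|G|^2\operatorname{Im}\Phi=-\operatorname{Im}G=\sum_tg_t\sin t\varphi$,

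$$\frac1{2\pi}\int_{-\pi}^{\pi}|G|^2\sin\varphi\,\operatorname{Im}\Phi\,d\varphi=\frac{g_1}2=\frac12 .$$

Thus $\mathcal R$ contributes at most $32/(b_j\gamma_j\omega^2)$. Adding (5) proves the lemma. $\square$

*Proof of Lemma 2.* Let $s_1\ge\dots\ge s_T$ be the singular values of $I+X$. Their product is one, and $\sum_is_i^2=T+\|X\|_F^2$. Using $a\le e^{a-1}$,

$$s_T^{-2}=\prod_{i<T}s_i^2\le\exp\sum_{i<T}(s_i^2-1)\le\exp(1+\|X\|_F^2).\qquad\square$$

*Proof of Lemma 3.* The Poisson kernel of $\mathcal D_1$, at $t\in(-1,1)$ and at $e^{i\varphi}$ respectively, is

$$\frac{\operatorname{Im}\theta}{\pi}\,\frac{(1-t^2)(1-|\theta|^2)}{|\theta-t|^2|1-t\theta|^2},\qquad \frac{2\operatorname{Im}\theta}{\pi}\,\frac{(1-|\theta|^2)\sin\varphi}{|e^{i\varphi}-\theta|^2|e^{-i\varphi}-\theta|^2}.$$

Let $|\theta|\le3/4$. The first expression is at least $c\operatorname{Im}\theta$ for $|t|\le3/4$. The second lies between $c\sin\varphi\operatorname{Im}\theta$ and $C\operatorname{Im}\theta$. The upper bound proves (i).

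For (ii), rescale to $r=1$ and call the integral $I_0$. Apply the first kernel in $i\eta+\mathcal D_{1/2}\subset\mathcal D_1$. It gives $V(e^{i\varphi}/4)\ge cI_0$ for $\pi/3\le\varphi\le2\pi/3$, because these points have height at least $1/8$ above the base and distance at most $5/16$ from $i\eta$. The second kernel, applied in $\mathcal D_{1/4}$, then gives $V(\theta)\ge cI_0\operatorname{Im}\theta$ on $\mathcal D_{1/8}$. $\square$

## Appendix C: Proofs of Theorem 1 and Corollary 1

*Step 1: loop gain.* Since $2^N\le2\sqrt\chi$, we have $h\ge2304(1+\kappa S^2)$. Define $\psi(\lambda)=\lambda\sum_tg_t(\lambda)^2$ for $\lambda\in(4^{-N},1]$, and $\psi(0)=0$.

If $\lambda\in(4^{-j},4^{1-j}]$, then $\alpha\lambda/2\le\omega^2\le1/4$ and $\gamma_N\le\gamma_j\le\omega/2$. Lemma 1, with indices $j$ and $N$, gives

$$\psi(\lambda)\le288h^3\min\{2^j/b_j,\ 4\cdot2^N\}. \tag{6}$$

Put $D=2\kappa\alpha^2\psi(L)$. Then

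$$D_{vv}\le\frac{576\kappa}h\sum_{j=1}^N\frac{2^j\nu_j}{b_j}\le\frac{2304\,\kappa S^2}h\le1,\qquad \|D\|\le\frac{2304\,\kappa4^N}{\tau}\le\frac{C\kappa\chi}\tau .$$

*Step 2: total energy.* By linearity,

$$u_t=g_t(L)x-\alpha\sum_{s<t}g_{t-s}(L)\xi_s . \tag{7}$$

Let $\mathcal E=\sum_{t\le T}\mathbb E\,u_t^\top Lu_t$, which is finite. The $\xi_s$ are martingale differences with diagonal covariances. Hence (1) and (7) give

$$\mathcal E\le x^\top\psi(L)x+\kappa\alpha^2\max_v\psi(L)_{vv}\,\mathcal E . \tag{8}$$

The coefficient of $\mathcal E$ on the right is at most $1/2$. With (6),

$$\mathcal E\le2x^\top\psi(L)x\le2304\,h^32^N\|\Pi x\|^2 . \tag{9}$$

*Step 3: growth of the normalizer.* At $\lambda=0$, all variables of the scalar recursion are nonnegative. Let $Y_t=1+\delta Z_t$, with $Y_{-1}=Y_0=1$. Then $\mu^0_{t+1}=Y_t$, so $g_{t+1}(0)-g_t(0)\ge Y_t/2$, where $g_0=0$. Consequently

$$Y_{t+1}-2Y_t+Y_{t-1}\ge\frac{Y_t}{4\tau^2}.$$

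Since $2(\cosh\frac1{3\tau}-1)\le\frac1{4\tau^2}$, induction on values and first differences gives $Y_t\ge\cosh\frac t{3\tau}$. Thus $Z_T\ge2\tau^2(\cosh\frac T{3\tau}-1)$.

*Step 4: errors.* Cauchy–Schwarz, $\|\Pi u\|^2\le4^Nu^\top Lu$ and (9) yield, for $T\ge\tau$,

$$\mathbb E\|\Pi\hat x\|^2\le\frac{T4^N\mathcal E}{Z_T^2}\le\frac{576\,T/\tau}{(\cosh\frac T{3\tau}-1)^2}\|\Pi x\|^2\le Ce^{-T/(2\tau)}\|\Pi x\|^2 .$$

By (7),

$$J(\hat x-x)=-\alpha\sum_{s<T}\frac{Z_{T-s}}{Z_T}J\xi_s .$$

This is centered, the ratios lie in $[0,1]$, and $\mathbb E\|J\xi_s\|^2=\mathbb E\|\xi_s\|^2/n$. Its second moment is at most $\alpha^2\kappa\mathcal E/n\le x^\top Dx/n$.

*Step 5: averaging.* The bound on $T_{\rm con}$ is immediate. For $T_{\rm avg}$, compose $\lceil\log_4(2/\varepsilon)\rceil$ runs, indexed by $k=0,1,\dots$. Run $k$ uses

$$\tau_k=\max\{4608\,\tau_*,\ C\kappa\chi/(n\varepsilon2^k)\}$$

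and lasts $O(\tau_k)$ rounds, enough to reduce the expected squared disagreement by a factor of four. For large $C$, its drift has second moment at most $\frac\varepsilon42^{-k}\|\Pi x\|^2$. The drifts are orthogonal, so together they contribute at most $\frac\varepsilon2\|\Pi x\|^2$. The final disagreement contributes at most the same amount. Summing the $\tau_k$ proves Theorem 1. $\square$

*Proof of Corollary 1.* (i) Let the common weight be $q$, so that $\Lambda\ge2qp$ and $\kappa\le2q(1-p)/\Lambda$. Suppose $\nu=(E_j)_{vv}>0$, and let $\phi=E_je_v/\sqrt\nu$. Then

$$\|\phi\|=1,\qquad \phi\perp\mathbf 1,\qquad \phi_v=\sqrt\nu,\qquad \phi^\top L\phi\le4^{1-j}.$$

The set $\{w:\phi_w>\sqrt\nu/2\}$ is proper and has at most $4/\nu$ nodes. Some path from $v$ therefore leaves it within $4/\nu$ edges. Cauchy–Schwarz along this path gives $\phi^\top L\phi\ge qp\nu^2/(16\Lambda)$. We may thus take $\nu_j=8\cdot2^{-j}\sqrt{\Lambda/(qp)}$. Then $\kappa2^j\nu_j\le12(1-p)/p$, and (4) gives the claim.

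(ii) By translation invariance, $(E_j)_{vv}=\operatorname{rank}(E_j)/M$. Since $\lambda_k\ge4k^2/M^2$, we may take $\nu_j=2^{1-j}$. Hence $S^2=2N^2$.

(iii) The series defining $S$ is bounded by a geometric one. On the torus with equal weights $q$ and $\Lambda=4q(1+p)$, the eigenvalues are

$$\frac{p\sin^2(\pi k/M)+\sin^2(\pi k'/M)}{1+p}\ge\frac{2p(k^2+k'^2)}{M^2}.$$

Counting nonzero lattice points allows $\nu_j=16\cdot4^{-j}/p$. $\square$

## Appendix D: Proof of Theorem 2

The mean output of an algorithm is a polynomial $P$ in $L$. Small error forces $P$ to grow quickly away from the real axis. We show that the packet noise limits this growth a little in every octave, and that these limits accumulate.

*Step 1: elementary cases.* If no packet arrives, an input that is constant on planes is returned unchanged. This event has probability at least $1-2MKTp$. Hence $T\ge\max\{1,\,0.99\kappa/M\}$, which proves the consensus bound for bounded $M$.

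For large $M$, give the value $1$ to $\lfloor M/2\rfloor$ consecutive planes and $-1$ to the others. A plane at distance greater than $T$ from the other group sees only zero responses. If $T\le M/16$, at least $M/4$ planes retain each value, and $\|\Pi\hat x\|^2\ge\|\Pi x\|^2/2$. Thus $T>M/16$.

It remains to prove the terms containing $\kappa$, so assume $\kappa>0$.

*Step 2: normalization.* Fix an algorithm with consensus error $\varepsilon\le1/100$, and put $B=T/\kappa$. Choose a random input that is constant on planes. Let its plane values be a real, centered, rotation-invariant Gaussian vector with covariance eigenvalues $\rho_0=0$ and $\rho_j=j^{-2}$ for $j\ne0$. Then $\sum_j\rho_j\le\pi^2/3$.

Pass to plane averages and drop the bars. They obey (3) with scalar coefficients, and averaging cannot increase the relative error. By rotation invariance, $\xi_t$ has covariance $\sigma_t^2I$. It is uncorrelated with $x$ and with the other $\xi_s$. By (2),

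$$M\sigma_t^2\ge\kappa\,\mathbb E\,u_t^\top Lu_t .$$

If $\sigma_t=0$, then $y_t=0$ almost surely, and we delete that round from the averaged recursion. Otherwise, divide $u_t,y_t,\xi_t$ by $\sigma_t$ and adjust the coefficients. This preserves the form (3). We may therefore assume

$$\operatorname{Cov}(\xi_t)=I,\qquad \mathbb E\,u_t^\top Lu_t\le M/\kappa .$$

The matrix $A$ is strictly lower triangular. Define

$$a(\lambda)=(I+\lambda A)^{-1}a,\qquad d(\lambda)^\top=d^\top(I+\lambda A)^{-1},$$

$$R(\lambda)=A(I+\lambda A)^{-1},\qquad P(\lambda)=1-\lambda d^\top a(\lambda).$$

All four are polynomials in $\lambda$. In an eigenmode with eigenvalue $\lambda$, stacking the rounds gives

$$u=a(\lambda)x-R(\lambda)\xi,\qquad \hat x=P(\lambda)x-d(\lambda)^\top\xi .$$

Put $H_j=\lambda_j\|R(\lambda_j)\|_F^2$. The energy bound and the accuracy requirement become

$$\sum_{j\ne0}\big(\lambda_j\rho_j\|a(\lambda_j)\|^2+H_j\big)\le MB, \tag{10}$$

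$$\sum_{j\ne0}\big(\rho_jP(\lambda_j)^2+\|d(\lambda_j)\|^2\big)\le\varepsilon\pi^2/3 . \tag{11}$$

*Step 3: the averaging term.* If the algorithm has averaging error $\varepsilon$, the mode $j=0$ also gives $\|d\|^2\le\varepsilon\pi^2/3$. By (11), $|P(\lambda_1)|\le1/2$. Using (10),

$$\frac14\le\lambda_1^2\big(d^\top a(\lambda_1)\big)^2\le\frac{\varepsilon\pi^2}3\lambda_1MB .$$

Since $\lambda_1\le\pi^2/M^2$, this gives $T\ge c\kappa M/\varepsilon$ for every $M\ge3$.

For the remaining term, let $M$ exceed a large absolute constant and suppose that

$$B\le c_0M\log^2M, \tag{12}$$

where $c_0\le1$ is a small absolute constant. We derive a contradiction.

*Step 4: quadratic growth near the real axis.* The resolvent identity gives, for complex $z$,

$$P(z)=P(\lambda)-(z-\lambda)\,d(\lambda)^\top\big(I+(z-\lambda)R(\lambda)\big)^{-1}a(\lambda). \tag{13}$$

For $j\ne0$ we have $\lambda_j\rho_j\ge4/M^2$. Thus (10)–(12) imply

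$$|P(\lambda_j)|\le M,\qquad \|d(\lambda_j)\|\le1,\qquad \|a(\lambda_j)\|\le M^3 .$$

Let $F(\theta)=P(\sin^2\theta)$ and $\theta_j=\pi j/M$. Suppose that

$$0<\theta_j\le1,\qquad |\theta|\le\min\{1,4\theta_j\}. \tag{14}$$

The identity $\sin^2\theta-\lambda_j=\sin(\theta-\theta_j)\sin(\theta+\theta_j)$ gives $|\sin^2\theta-\lambda_j|^2\le C\lambda_j|\theta-\theta_j|^2$. Applying Lemma 2 in (13), we obtain

$$\log|F(\theta)|\le C\log M+C|\theta-\theta_j|^2H_j .$$

Every $\theta\in[0,1]$ lies within $\pi/M$ of some $\theta_j$ satisfying (14). Also $H_j\le MB$, and $F$ is even. For a large absolute constant $C_1$, the subharmonic function $U=\log|F|-C_1\log^2M$ therefore satisfies

$$U\le0\ \text{ on }[-1,1],\qquad U(\theta)\le C|\theta-\theta_j|^2H_j\ \text{ under (14)}. \tag{15}$$

By (10), some $\theta_j\in[1/2,1]$ has $H_j\le CB$. Hence $U\le CB$ on $\mathcal D_1$.

*Step 5: accumulation over scales.* Put $m=\lfloor\frac12\log_8M\rfloor$. For $0\le k\le m$, let $r_k=8^{-k}/2$ and

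$$s_k=\sup\Big\{\frac{\max\{U(\theta),0\}}{\operatorname{Im}\theta}:\ \theta\in\mathcal D_{r_k},\ \operatorname{Im}\theta>0\Big\}.$$

The sequence $s_k$ is nonincreasing, and $s_0\le CB$ by Lemma 3(i). We claim that

$$s_m\le M/16. \tag{16}$$

Suppose not. Define

$$B_k=\frac1M\sum_{j:\ r_k/16<\theta_j\le r_k/2}H_j .$$

The ranges are disjoint, so $\sum_kB_k\le B$.

Fix $k<m$ and write $r=r_k$. For $1/M\le\eta\le r/16$, apply (15) at $t+i\eta$ with the $\theta_j$ nearest to $t$. Each index is used on an interval of length at most $\pi/M$, so

$$\int_{r/8}^{r/4}U(t+i\eta)\,dt\le C_2\eta^2B_k .$$

Choose

$$\eta=\frac r{16}\min\Big\{1,\frac{s_k}{C_2B_k}\Big\},$$

reading the minimum as $1$ if $B_k=0$. This choice is admissible for large $M$, because $r\ge M^{-1/2}/2$ and $s_k/B\ge1/(16\log^2M)$.

The function $V=s_k\operatorname{Im}\theta-U$ is superharmonic, and it is nonnegative on $\mathcal D_r$. Moreover,

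$$\int_{r/8}^{r/4}V(t+i\eta)\,dt\ge\frac{s_k\eta r}8-C_2\eta^2B_k\ge\frac{s_k\eta r}{16}.$$

Lemma 3(ii) gives $V(\theta)\ge cs_k(\eta/r)\operatorname{Im}\theta$ on $\mathcal D_{r_{k+1}}$. For an absolute constant $c_3\in(0,1)$, it follows that

$$s_{k+1}\le s_k\big(1-c_3\min\{1,s_k/B_k\}\big). \tag{17}$$

Each step with $s_k\ge B_k$ reduces $s_k$ by a fixed factor. Since $s_0/s_m\le C\log^2M$, there are $O(\log\log M)$ such steps. At least $m/2$ steps therefore have $s_k<B_k$, and at each of them (17) gives

$$\frac1{s_{k+1}}\ge\frac1{s_k}+\frac{c_3}{B_k}.$$

Summing over these steps and using Cauchy–Schwarz,

$$\frac{16}M>\frac1{s_m}\ge\frac{c_3(m/2)^2}{B}\ge\frac{c}{c_0M}.$$

This is false for small $c_0$, which proves (16).

*Step 6: slow growth prevents consensus.* The function $F$ is real on the real axis. By (16) and reflection,

$$|F(\theta)|\le\exp\big(C_1\log^2M+M|\operatorname{Im}\theta|/16\big)\qquad(|\theta|\le r_m).$$

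Choose $r\in[r_m/4,r_m/2]$ to be an odd multiple of $\pi/(2M)$. Then $Mr\ge\sqrt M/8$. Define

$$W(\theta)=\Big(\frac{\sin(M\theta/4)}{M\theta/4}\Big)^2\exp\Big(-\frac{M\theta^2}{4r}\Big),$$

and integrate $MF(\theta)W(\theta)/\sin(M\theta)$ around the square with corners $\pm r\pm ir$. On this contour,

$$|\sin M\theta|\ge ce^{M|\operatorname{Im}\theta|},\qquad |W(\theta)|\le\exp\Big(\frac34M|\operatorname{Im}\theta|-\frac{M(\operatorname{Re}\theta)^2}{4r}\Big).$$

The integrand is therefore at most $CM\exp(C_1\log^2M-3Mr/16)$ in modulus, so the integral tends to zero as $M\to\infty$.

The residue at $\theta_j$ is $(-1)^jP(\lambda_j)W(\theta_j)$. At zero it equals one. For $j\ne0$, we have $0\le W(\theta_j)\le16\rho_j/\pi^2$. The residue theorem, Cauchy–Schwarz and (11) now give

$$1\le\frac{16}{\pi^2}\sum_{j\ne0}\rho_j|P(\lambda_j)|+o(1)\le\frac{16}3\sqrt\varepsilon+o(1)\le\frac8{15}+o(1).$$

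This contradiction refutes (12). Hence $T>c_0\kappa M\log^2M$. Together with Steps 1 and 3, and $T_{\rm avg}\ge T_{\rm con}$, this proves the theorem. $\square$

## Appendix E: Proof of Theorem 3

Take $\tau=4608\,\tau_*$. Choose $T=O(\tau\iota)$ so that the contraction factor in Theorem 1 is at most

$$\varrho=\min\Big\{\frac16,\ \frac{\epsilon^2}{16(4\zeta^2+\sigma^2)}\Big\}.$$

Put $\vartheta=\|D\|/n$. Then $\vartheta\le\operatorname{tr}(D)/n\le1$ and $\vartheta\le C\kappa\chi/(n\tau)$. We apply Theorem 1 to each model coordinate and add the results.

Let the rows of $W_r$ be the local models, and let the rows of $G_r$ be their exact local gradients. Put $\Xi_r=\mathbb E\|\Pi W_r\|_F^2/n$. For a step size $\eta\le1/(2\ell)$, Assumptions 1 and 3 give

$$\frac1n\mathbb E\|\Pi(W_r-\eta G_r)\|_F^2\le2\Xi_r+2\eta^2(2\zeta^2+2\ell^2\Xi_r)\le3\Xi_r+4\eta^2\zeta^2 . \tag{18}$$

Hence $\Xi_{r+1}\le\varrho\,(3\Xi_r+\eta^2(4\zeta^2+\sigma^2))$. Since $\Xi_0=0$, induction yields $\Xi_r\le\eta^2\epsilon^2/8$.

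The mean model moves by $-\eta\bar g_r+e_r$, where $\bar g_r$ is the mean row of $G_r$ and $e_r$ is conditionally centered. The vector $e_r$ is the sum of the averaged sampling noise and the gossip drift, which are orthogonal.

The averaged sampling noise has second moment at most $\eta^2\sigma^2/(nT)$. Sampling errors are independent across nodes and $D_{vv}\le1$, so they contribute at most the same amount to the drift. Bounding the rest of the drift by (18),

$$\mathbb E\|e_r\|^2\le\eta^2V+3\vartheta\,\Xi_r,\qquad V=\frac{2\sigma^2}{nT}+4\vartheta\zeta^2 .$$

Smoothness and $\mathbb E\|\bar g_r-\nabla f(\bar w^r)\|^2\le\ell^2\Xi_r$ give

$$\mathbb Ef(\bar w^{r+1})\le\mathbb Ef(\bar w^r)-\frac\eta2\mathbb E\|\nabla f(\bar w^r)\|^2+\frac{\eta\ell^2}2\Xi_r+\frac\ell2\mathbb E\|e_r\|^2 .$$

Summing over $r<R$,

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(\bar w^r)\|^2\le\frac{2\Delta}{\eta R}+\ell\eta V+\frac{\epsilon^2}4 .$$

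Choose $\eta=\min\{1/(2\ell),\ \epsilon^2/(4\ell V)\}$ and $R=\lceil4\Delta/(\eta\epsilon^2)\rceil$. The right side is then at most $\epsilon^2$, and

$$RT\le C\ell\Delta\Big(\frac T{\epsilon^2}+\frac{TV}{\epsilon^4}\Big).$$

Substituting $T=O(\tau_*\iota)$ and $TV\le2\sigma^2/n+C\iota\kappa\chi\zeta^2/n$ completes the proof. $\square$
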